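# Pre Density Models with Given and Learned Kernels: Fast Algorithms and a Conditional Quadratic Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pre density model estimates a density $p$ by the square of a function in a reproducing kernel Hilbert space. We ask how well efficient algorithms can estimate $\sqrt p$ from $N$ samples when nothing is assumed about $p$. For any given kernel with positive diagonal whose norm dominates the $L_2$ norm, we construct a modified natural gradient iteration. Up to an absolute constant, its squared error is at most the squared bias of the kernel on $\sqrt p$, plus the effective dimension over $N$, plus the fraction of adversarially replaced points. It uses polylogarithmically many products with the Gram matrix. We then consider learning the kernel, by choosing its spectrum from an orthonormal dictionary of size $M$. Exponential time estimators compete with the best $s$-term approximation of $\sqrt p$ at a cost of $s\log M/N$. For uniformly bounded dictionaries on a probability space, we achieve $s^2\log M/N$ in polynomial time. Under the rectangular bipartite planted clique conjecture, the exponent 2 cannot be lowered, even with improper estimators and uncorrupted data. The gap disappears for these dictionaries when $\sqrt p$ is exactly sparse and the data are uncorrupted.

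## 1 Introduction

Estimating a density through its square root has two attractions. The result is automatically non-negative, and the $L_2$ distance between roots is the Hellinger distance. Kozdoba, Perets and Mannor (2023) developed this idea into a multivariate method, SOSREP, which minimises

$$-\frac1N\sum_{i=1}^N\log f^2(x_i)+\|f\|_{\mathcal H}^2 \tag{1}$$

over the functions in a reproducing kernel Hilbert space (RKHS) that are positive on the data. They proved consistency for compactly supported densities with a Sobolev root. They applied the method to anomaly detection, where the training set itself contains anomalies. Rates, high probability bounds and the role of the kernel were left open. Moreover, their natural gradient iteration is known to preserve positivity only for non-negative kernels, while their Sobolev kernel can take negative values.

One would like an estimator of this type that *(i)* is as accurate as the kernel allows, for every density, *(ii)* withstands anomalies in the training set, *(iii)* costs little more than reading the Gram matrix, and *(iv)* finds a good kernel by itself. We show that the first three properties can be had together, and we determine the price of the fourth.

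Suppose first that a kernel $k$ is given, with $k(x,x)>0$ and $\|\cdot\|_{L_2}\le\|\cdot\|_{\mathcal H}$, and let $K$ be its integral operator. Let an adversary replace an $\eta$ fraction of the sample. We obtain, with high probability,

$$\|\hat f-\sqrt p\|_{L_2}^2\ \lesssim\ \|K\sqrt p-\sqrt p\|_{L_2}^2+\frac{1+\operatorname{tr}K}{N}+\eta ,$$

using polylogarithmically many matrix-vector products (Theorem 3). Thus the estimator obeys the bound that one would get by smoothing a noisy observation of $\sqrt p$ itself.

Next, suppose that the kernel is to be learned. Optimising the bound over all kernels that are diagonal in an orthonormal dictionary amounts to sparse approximation of $\sqrt p$. Let $\varepsilon_s$ be the best $s$-term error. In Gaussian white noise, thresholding attains $\varepsilon_s^2+s\log M/N$. Birgé (2006) attains the same bound for densities by an exponential search. We show that for bounded dictionaries the polynomial time counterpart is

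$$\varepsilon_s^2+\frac{s^2\log M}{N}.$$

The upper bound is unconditional (Theorem 4). The exponent is optimal under a planted clique assumption (Theorem 6). Under that assumption, the analogy between Hellinger estimation and white noise survives the restriction to efficient algorithms for a given kernel, but not for a learned one.

Both algorithms rest on one modification of the natural gradient. We replace $1/f(x_i)$ by $(f_+(x_i)^2+q_i)^{-1/2}$, where $q$ is a small correction that covers the points which $f$ explains poorly. No positivity constraint is then needed.

Section 2 discusses related work, and Section 3 defines the iteration. Sections 4 and 5 state the results for given and learned kernels. Proofs are in the Supplementary Material.

## 2 Literature and Related Work

Penalising the root of a density goes back to Good and Gaskins (1971) and Klonias (1984). Marteau-Ferey, Bach and Rudi (2020) introduced positive semidefinite (PSD) models, which replace a square by a quadratic form. Our correction $q$ is essentially such a form. Tsuchida et al. (2025) give asymptotic theory for squared families. Chen and Kalavasis (2026) learn Gaussian mixtures by fitting PSD models.

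The statistical benchmark is the theory of T-estimators (Birgé, 2006) and ρ-estimators (Baraud and Birgé, 2018). These satisfy Hellinger oracle inequalities in great generality, but do not come with polynomial time algorithms. Compton and Li (2026) obtain nearly linear time, with logarithmic losses in the risk, for univariate classes that are well approximated by piecewise polynomials. Our results need no structure on the sample space.

We use several ideas from robust mean estimation:

- The existence of good weights is proved by truncation, Gaussian rounding and a minimax argument, following Lugosi and Mendelson (2021), Depersin and Lecué (2022), and Diakonikolas, Kane and Pensia (2020).
- Sketched spectral scores appear in Dong, Hopkins and Li (2019), and trace power potentials in Diakonikolas et al. (2022).
- The semidefinite relaxation for sparse directions is that of d'Aspremont et al. (2007), used for robust means by Balakrishnan et al. (2017). Thresholding to an enlarged support follows Jain, Tewari and Kar (2014).

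These methods do not apply directly. The vectors whose mean we need are $k_{x_i}/\sqrt{p(x_i)}$, and they depend on the unknown density. Substituting an estimate with error $\Delta$ acts as contamination of order $\Delta^2$. A robust mean estimator then returns an error of order $\Delta$, which guarantees no progress. Lemma 1 overcomes this.

A quadratic gap for robust sparse means was shown by Diakonikolas, Kane and Stewart (2017) for statistical queries, and by Brennan and Bresler (2020) by reduction. Our lower bound adapts the latter's use of imbalanced mixtures, with a random mixing matrix in place of their designs. The first step of the reduction is the Gaussianisation of Ma and Wu (2015).

## 3 The Inflated Natural Gradient Estimator

### 3.1 The Basic Framework

Let $(\mathcal X,\mu)$ be a σ-finite measure space, let $P$ be a distribution with density $p$, and set $v=\sqrt p$. Let $X_1,\dots,X_N$, $N\ge2$, be i.i.d. from $P$. We observe $x_1,\dots,x_N$, where $x_i=X_i$ outside a set of at most $\eta N$ *corrupted* indices. These indices, and the values placed there, may depend on the whole sample.

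We measure the error by $\|\hat f-v\|_{L_2}$. If it is at most $\varepsilon<1$, then the normalised density $\hat p=\hat f^2/\int\hat f^2d\mu$ satisfies $\|\sqrt{\hat p}-\sqrt p\|_{L_2}\le2\varepsilon$.

Let $\mathcal H$ be a separable real RKHS with a measurable kernel $k$, and write $k_x=k(x,\cdot)$. Our assumptions on a given kernel are

$$k(x,x)>0\ \text{ for all }x,\qquad \|h\|_{L_2}\le\|h\|_{\mathcal H}\ \text{ for all }h\in\mathcal H. \tag{2}$$

The function $Kv(x)=\int k(x,y)v(y)d\mu(y)$ then satisfies $\langle Kv,h\rangle_{\mathcal H}=\int vh\,d\mu$, and $K$ is a contraction from $L_2$ to $\mathcal H$.

We write $\mathbf K$ for the Gram matrix of the observed points. For $a\in\mathbb R^N$ set $\mathbb E_N[a]=\frac1N\sum_ia_i$ and $\|a\|_N^2=\mathbb E_N[a^2]$. In these expressions functions are evaluated at the $x_i$, and operations are coordinatewise. The letter $C$ denotes absolute constants. Running times count operations on real numbers, including Gaussian sampling.

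### 3.2 Positivity, Inflation, and Natural Gradients

The natural gradient step for (1) is $f'=(1-\lambda)f+\lambda\,\mathbb E_N[k_x/f]$. Given $q\in(0,\infty)^N$, we define the *inflated step*

$$f'=(1-\lambda)f+\lambda\,\mathbb E_N[w\,k_x],\qquad w=(f_+^2+q)^{-1/2}. \tag{3}$$

For $f=\sum_i\alpha_ik_{x_i}$, this reads $\alpha'=(1-\lambda)\alpha+\lambda w/N$. We fix the constants

$$C_0=800,\qquad\kappa=\frac1{32C_0^2},\qquad\Lambda=\frac{1024\,C_0}{\kappa},\qquad\lambda=\frac1{128\Lambda^2}.$$

The analysis compares $w$ with a cleaned version of the unknown weights $1/v(x_i)$. Call $b\in[0,\infty)^N$ a *$\delta$-witness* for $g\in\mathcal H$ if

- **(W1)** $\|bh\|_N^2\le C_0\|h\|_{\mathcal H}^2$ for all $h\in\mathcal H$;
- **(W2)** $\|\mathbb E_N[b\,k_x]-g\|_{\mathcal H}\le\delta$;
- **(W3)** $\|bg-1\|_N\le\delta$.

The inflation must be large enough to control the step, and small as seen by the witness:

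- **(I1)** $\|wh\|_N^2\le\Lambda\|h\|_{\mathcal H}^2$ for all $h\in\mathcal H$;
- **(I2)** $\mathbb E_N[b^2q]\le\kappa\,\mathbb E_N[w^2q]+\delta^2$.

**Lemma 1 (Contraction).** *In any RKHS, let $b$ be a $\delta$-witness for $g$, and let $f,q$ satisfy (I1) and (I2). Then*

$$\|f'-g\|_{\mathcal H}\le(1-\lambda/8)\|f-g\|_{\mathcal H}+\delta .$$

No sign condition is imposed on $f$, $g$ or $k$.

### 3.3 Explicit Form of the Inflation

Let $\ell$ be the least even integer with $\ell\ge\log_2N$. For $u\in(0,\infty)^N$ put

$$G(u)_{ij}=\frac{\mathbf K_{ij}}{N\sqrt{u_iu_j}},\qquad \nu_i=(G(u)^\ell)_{ii}.$$

We estimate $\nu_i$ by the average $\tilde\nu_i$ of $(G(u)^{\ell/2}Z)_i^2$ over several fresh standard Gaussian vectors $Z$. Set $\tilde\Phi=\sum_i\tilde\nu_i$.

**Raise$(u)$.** Compute $\tilde\nu$. If $\tilde\Phi\le2(\Lambda/2)^\ell$, return $u$. Otherwise take the least $t\in\{2^j/\tilde\Phi:j=0,1,\dots\}$ such that

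$$\sum_i\frac{\tilde\nu_i}{1+t\tilde\nu_i}\le\frac{\tilde\Phi}8,$$

replace $u$ by $u(1+t\tilde\nu)$, and repeat.

**Inflate$(f)$.** Set $q_i^0=\mathbf K_{ii}/N^2$, $u^0=f_+^2+q^0$ and $\vartheta_0=0$. For $j=0,1,\dots$ compute

$$\bar u^j=\frac{u^0+u^j}2,\qquad u^{j+1}=\text{Raise}(\bar u^j),\qquad\vartheta_{j+1}=\frac{\vartheta_j}2+\mathbb E_N\log\frac{u^{j+1}}{\bar u^j}.$$

Let $R_j=\mathbb E_N[1-u^0/u^j]$. At the first $j\ge1$ with $\vartheta_j\le4R_j+1/N$, return $q=u^j-f_+^2$.

**Proposition 2.** *Assume $\mathbf K_{ii}>0$ for all $i$. Let $\xi\ge1$, and use $C(\xi+\log N)$ Gaussian vectors per estimate. With probability at least $1-e^{-\xi}$, Inflate stops after $O((\xi+\log N)\log^5N)$ products with $\mathbf K$, with $O(N)$ other operations per product. On this event its output satisfies (I1), and satisfies (I2) with $\delta^2=(C_0+1)/N$ for every $b$ obeying (W1).*

The estimator $\hat f$ is the result of $\lceil(16/\lambda)\log N\rceil$ steps (3), started at $f=0$, with $q=\text{Inflate}(f)$ at each step. A call that exceeds its time bound is aborted.

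## 4 Risk Bound for a Given Kernel

**Theorem 3.** *Assume (2). For every density $p$ and every $\xi\ge1$, with probability at least $1-4e^{-\xi}$,*

$$\|\hat f-v\|_{L_2}^2\le C\left[\|Kv-v\|_{L_2}^2+\int\min\Big\{p(x),\frac{k(x,x)}N\Big\}d\mu(x)+\eta+\frac\xi N\right].$$

*The algorithm uses only $\xi$, the diagonal of $\mathbf K$, and $O((\xi+\log N)\log^6N)$ products with $\mathbf K$.*

In particular, it does not need to know $\mu$, $\eta$ or the size of the bias.

**Sobolev kernels.** The single derivative order kernel of Kozdoba et al. on $\mathbb R^d$ has Fourier transform $(1+a(2\pi\|z\|)^{2m})^{-1}$, where $m>d/2$. It satisfies (2), with $k(x,x)=c_{m,d}\,a^{-d/2m}$.

By dominated convergence, the first two terms of the bound tend to zero for *every* density when $a\to0$ and $Na^{d/2m}\to\infty$. Now suppose that $v$ has bounded support and Sobolev smoothness $0<\beta\le2m$. Since $t^{2m}/(1+t^{2m})\le t^\beta$, these terms are $O(a^{\beta/m}+a^{-d/2m}/N)$. Balancing them gives the minimax order $N^{-2\beta/(2\beta+d)}$, with no lower bound on $p$.

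**Linear spaces.** Let $V\subset L_2$ be a $D$-dimensional space of functions with no common zero, and give it the $L_2$ norm. The bound becomes

$$C\big[\operatorname{dist}^2(v,V)+(D+\xi)/N+\eta\big].$$

Given the values of an orthonormal basis at the data, a product with $\mathbf K$ costs $O(ND)$. Birgé's bound is therefore attained, with no logarithmic loss, in time nearly linear in the input.

**Comparison with SOSREP.** No estimator that is positive on the data satisfies Theorem 3. Take counting measure on $\{1,2,3\}$, $p=(\frac12,\frac12,0)$, and

$$V=\{f:\ f(3)=(f(1)-2f(2))/N\}.$$

Move one observation to the point 3. The bound of the theorem is $O(\xi/N)$. However, positivity at 3 forces $f(1)>2f(2)$, and hence $\|f-v\|_{L_2}^2\ge1/10$.

## 5 Learning the Kernel

### 5.1 A Polynomial Time Estimator

Let $\phi=(\phi_1,\dots,\phi_M)$ be orthonormal in $L_2$, with $M\ge2$. Write $f_\theta=\sum_j\theta_j\phi_j$ and

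$$\varepsilon_s=\min\{\|v-f_\theta\|_{L_2}:\ \theta\text{ has at most }s\text{ non-zero entries}\}.$$

Consider the kernels $\sum_jt_j\phi_j(x)\phi_j(y)$ with $t_j\in[0,1]$. For a Fourier dictionary, these include all stationary kernels with the given frequencies that satisfy (2). Let $\theta_j^*=\int v\phi_jd\mu$. The $j$-th function contributes $(1-t_j)^2(\theta_j^*)^2+t_j/N$ to $\|Kv-v\|_{L_2}^2+\operatorname{tr}K/N$. The best such kernel therefore gives a value of order $\min_s(\varepsilon_s^2+s/N)$, and competing with it is a sparse approximation problem.

Set $\bar\phi=\max_j|\phi_j|$, and assume

$$\bar\phi>0\ \text{ everywhere},\qquad B^2=\int\bar\phi^2d\mu. \tag{4}$$

We have $B=1$ for Walsh functions, and $B^2\le2$ for real trigonometric functions on a torus of any dimension.

**Theorem 4.** *Assume (4). There is an estimator which, given $s\in\{1,\dots,M\}$ and the values $\phi_j(x_i)$, runs in time polynomial in $N$ and $M$ and has the following property. For every density $p$ and every $\xi\ge1$, with probability at least $1-2e^{-\xi}$,*

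$$\|\hat f-v\|_{L_2}^2\le C\left[\varepsilon_s^2+\frac{B^2s^2(\log M+\xi)}N+\eta\right].$$

The estimator alternates the step (3) with hard thresholding.

### 5.2 The Exponent Cannot Be Lowered

We use the following case of the bipartite planted clique conjecture (see Brennan and Bresler, 2020). Each side of the planted block is polynomially smaller than the square root of the corresponding side of the matrix.

**Assumption 5.** *Fix any $c\in(0,1/12]$. Let $d=n^2$, $n_0=\lfloor n^{1/2-c}\rfloor$ and $d_0=\lfloor n^{1/2+2c}\rfloor$. Consider a uniform matrix in $\{\pm1\}^{n\times d}$, and such a matrix in which a uniformly placed $n_0\times d_0$ submatrix is set to 1. No randomised polynomial time test distinguishes the two with sum of error probabilities at most $1/3$ for all large $n$.*

**Theorem 6.** *Suppose that Assumption 5 holds. Let $\mu$ be uniform on $\{\pm1\}^d$, and let the dictionary consist of the constant and the $d$ coordinate functions, so that $B=1$. Fix $\gamma\in(0,1]$ and a function $\Gamma(t)=t^{o(1)}$. No randomised algorithm running in time polynomial in $N$ and $d$ can, for every $s$ and every density $p$, take $s$ and $N$ uncorrupted samples and return a polynomial time evaluator of a function $\hat f$ such that*

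$$\|\hat f-v\|_{L_2}^2\le\Gamma(Nd)\left[\varepsilon_s^2+\frac{s^{2-\gamma}}N\right]$$

*with probability at least $9/10$.*

Here $\hat f$ need not be sparse, and need not lie in the span of the dictionary.

### 5.3 Exactly Sparse Roots

For bounded dictionaries and clean data, the gap is caused by the approximation error. Without it, adding an $\ell_1$ penalty to (1) suffices.

**Proposition 7.** *Assume (4), $\varepsilon_s=0$ and $\eta=0$. Let $\xi\ge1$, $L=\xi+2\log(2M)$ and $\tau=4\sqrt{L/N}$. Let $\hat\theta$ minimise the convex function*

$$-\mathbb E_N\log f_\theta^2+\|\theta\|_2^2+2\tau\|\theta\|_1$$

*subject to $f_\theta(x_i)>0$ for all $i$. Then $\|f_{\hat\theta}-v\|_{L_2}^2\le C(s+B^2)L/N$ with probability at least $1-2e^{-\xi}$.*

## 6 Conclusion

For a given kernel satisfying (2), inflating the natural gradient gives a robust Hellinger oracle inequality at the cost of polylogarithmically many passes over the Gram matrix. For a kernel learned from a bounded dictionary, the same iteration pays the square of the sparsity. Under Assumption 5, this exponent is optimal over that class of dictionaries.

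Our constants are far too large for direct use, and we have not evaluated the method empirically. Theorem 4 is also weak for localised dictionaries such as wavelets, where $B$ is large. We do not know whether the factor $B^2$ can be removed.

## References

- Balakrishnan, Du, Li, Singh (2017). Computationally efficient robust sparse estimation in high dimensions. COLT.
- Baraud, Birgé (2018). Rho-estimators revisited: general theory and applications. *Ann. Statist.*
- Birgé (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*
- Brennan, Bresler (2020). Reducibility and statistical-computational gaps from secret leakage. COLT.
- Chen, Kalavasis (2026). Learning Gaussian mixture models using PSD density fitting. arXiv:2612.38154.
- Compton, Li (2026). Density estimation for Hellinger via minimum-distance estimators. arXiv:2606.11469.
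- d'Aspremont, El Ghaoui, Jordan, Lanckriet (2007). A direct formulation for sparse PCA using semidefinite programming. *SIAM Review*.
- Depersin, Lecué (2022). Robust sub-Gaussian estimation of a mean vector in nearly linear time. *Ann. Statist.*
- Diakonikolas, Kane, Pensia (2020). Outlier robust mean estimation with subgaussian rates via stability. NeurIPS.
- Diakonikolas, Kane, Pensia, Pittas (2022). Streaming algorithms for high-dimensional robust statistics. ICML.
- Diakonikolas, Kane, Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS.
- Dong, Hopkins, Li (2019). Quantum entropy scoring for fast robust mean estimation and improved outlier detection. NeurIPS.
- Good, Gaskins (1971). Nonparametric roughness penalties for probability densities. *Biometrika*.
- Jain, Tewari, Kar (2014). On iterative hard thresholding methods for high-dimensional M-estimation. NeurIPS.
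- Klonias (1984). On a class of nonparametric density and regression estimators. *Ann. Statist.*
- Kozdoba, Perets, Mannor (2023). Sobolev space regularised pre density models. arXiv:2307.13763.
- Lugosi, Mendelson (2021). Robust multivariate mean estimation: the optimality of trimmed mean. *Ann. Statist.*
- Ma, Wu (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.*
- Marteau-Ferey, Bach, Rudi (2020). Non-parametric models for non-negative functions. NeurIPS.
- Massart (2000). About the constants in Talagrand's concentration inequalities for empirical processes. *Ann. Probab.*
- Tsuchida, Liu, Ong, Sejdinovic (2025). Squared families: searching beyond regular probability models. arXiv:2503.21128.

---

## A Overview of the Supplementary Material

Sections B and C prove Lemma 1 and Proposition 2, which hold for any data. Section D constructs a witness and proves Theorem 3. Section E proves Theorem 4 and Proposition 7. Section F proves Theorem 6.

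We use two standard inequalities for i.i.d. samples. They concern functions $F$ with $|F|\le U$ and $\mathbb EF^2\le\sigma^2$.

*Bernstein's inequality.* Each of $\pm(\mathbb E_NF-\mathbb EF)$ exceeds $2\sigma\sqrt{\xi/N}+2U\xi/N$ with probability at most $e^{-\xi}$.

*Talagrand's inequality* (Massart, 2000, with constants rounded up). For a separable class of such functions, $Z=\sup_F|\mathbb E_NF-\mathbb EF|$ satisfies

$$Z\le2\mathbb EZ+3\sigma\sqrt{\xi/N}+70U\xi/N$$

with probability at least $1-e^{-\xi}$.

## B Contraction, Proof of Lemma 1

Put $e=f-g$ and $\Delta=\|e\|_{\mathcal H}$. Define the vectors

$$r=bg-1,\qquad a=bf_+,\qquad y=b\sqrt q,\qquad t=b/w=\sqrt{a^2+y^2}.$$

**The size of the inflation.** We have $|1-a|\le|1-bf|\le|r|+b|e|$. By (W1) and (W3),

$$\|1-a\|_N\le\delta+\sqrt{C_0}\,\Delta. \tag{5}$$

Where $a\ge1/2$, we have $w^2q=y^2/t^2\le4y^2$. Elsewhere, $w^2q\le1\le4(1-a)^2$. Hence (I2) gives

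$$\|y\|_N^2\le4\kappa\big(\|y\|_N^2+\|1-a\|_N^2\big)+\delta^2,$$

and so $\|y\|_N^2\le8\kappa\|1-a\|_N^2+2\delta^2$. Since $\sqrt{8\kappa}=1/(2C_0)$,

$$\|y\|_N\le\frac{\Delta}{2\sqrt{C_0}}+2\delta. \tag{6}$$

**The direction of the step.** We claim that, coordinatewise,

$$(w-b)e\le(w+b)|e||r|+b|e|y. \tag{7}$$

If $e\ge0$, then $t\ge a\ge bg=1+r$, so $w-b=w(1-t)\le w|r|$.

If $e<0$, the left side of (7) is positive only when $w<b$. In that case $b-w=w(t-1)\le b(t-1)$. Moreover, $t\le a+y\le bg_++y\le1+|r|+y$. This proves (7).

Let $F=\mathbb E_N[wk_x]$. Average (7), and apply Cauchy–Schwarz with (I1), (W1)–(W3) and (6). This gives

$$\langle F-g,e\rangle_{\mathcal H}\le\delta\Delta+(\sqrt\Lambda+\sqrt{C_0})\delta\Delta+\sqrt{C_0}\,\Delta\|y\|_N\le\frac{\Delta^2}2+5\sqrt\Lambda\,\delta\Delta .$$

Consequently, $\langle f-F,e\rangle_{\mathcal H}\ge\Delta^2/4-25\Lambda\delta^2$.

**The length of the step.** We have $|w-b|=w|1-t|\le w(|1-a|+y)$. Thus (I1) gives

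$$\|\mathbb E_N[(w-b)k_x]\|_{\mathcal H}\le\sqrt\Lambda\,(\|1-a\|_N+\|y\|_N).$$

Together with (5), (6) and (W2), this yields $\|f-F\|_{\mathcal H}\le4\Lambda(\Delta+\delta)$.

Finally, $f'-g=e-\lambda(f-F)$, so

$$\|f'-g\|_{\mathcal H}^2\le\Delta^2-\frac\lambda2\Delta^2+50\lambda\Lambda\delta^2+32\lambda^2\Lambda^2(\Delta^2+\delta^2)\le\Big(1-\frac\lambda4\Big)\Delta^2+\delta^2 .$$

Taking square roots completes the proof. ∎

## C Computing the Inflation, Proof of Proposition 2

We assume that $\nu_i/2\le\tilde\nu_i\le2\nu_i$ whenever these estimates are computed, and justify this at the end.

### C.1 Analysis of Raise

Let $S=\mathbb E_N[u^{-1}k_x\otimes k_x]$, so that $\langle h,Sh\rangle_{\mathcal H}=\mathbb E_N[h^2/u]$. This operator has the same non-zero eigenvalues as $G(u)$, and

$$\nu_i=\frac{\langle k_{x_i},S^{\ell-1}k_{x_i}\rangle_{\mathcal H}}{Nu_i},\qquad\Phi:=\sum_i\nu_i=\operatorname{tr}S^\ell .$$

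When Raise returns, $\Phi\le4(\Lambda/2)^\ell\le\Lambda^\ell$. Hence $\|S\|\le\Lambda$, which gives (I1).

Consider one update $u'=u(1+t\tilde\nu)$, with corresponding operator $S'$. Put $\varphi(t)=\sum_i\tilde\nu_i/(1+t\tilde\nu_i)$. We have $\varphi(1/\tilde\Phi)\ge\tilde\Phi/2$, $\varphi(2t)\ge\varphi(t)/2$ and $\varphi(t)\le N/t$. The chosen $t$ therefore exists and satisfies

$$\tilde\Phi/16\le\varphi(t)\le\tilde\Phi/8,\qquad t\le16N/\tilde\Phi .$$

Since $0\preceq S'\preceq S$, a unit eigenvector $h$ of $S'$ with eigenvalue $\sigma$ satisfies $\langle h,S^{\ell-1}h\rangle\ge\langle h,Sh\rangle^{\ell-1}\ge\sigma^{\ell-1}$, by Jensen's inequality. Therefore

$$\operatorname{tr}S'^\ell\le\operatorname{tr}(S^{\ell-1}S')=\sum_i\frac{\nu_i}{1+t\tilde\nu_i}\le2\varphi(t)\le\frac\Phi2 .$$

All inputs to Raise satisfy $u\ge q^0$, so initially $\Phi\le(\operatorname{tr}S)^\ell\le N^{2\ell}$. An update occurs only if $\Phi>(\Lambda/2)^\ell>1$. Thus a call makes $O(\log^2N)$ updates.

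Next, by $\log(1+x)\ge x/(1+x)$ and by concavity of the logarithm,

$$\frac{t\Phi}{32N}\le\frac{t\varphi(t)}N\le\mathbb E_N\log\frac{u'}u\le\log17. \tag{8}$$

Hölder's inequality gives $\operatorname{tr}S^{\ell-1}\le N^{1/\ell}\Phi^{1-1/\ell}\le4\Phi/\Lambda$. Let $b$ satisfy (W1). Applying (W1) to the eigenvectors of $S$, we get

$$\mathbb E_N[b^2(u'-u)]\le\frac{2t}N\,\mathbb E_N\big[b^2\langle k_x,S^{\ell-1}k_x\rangle\big]\le\frac{2tC_0}N\operatorname{tr}S^{\ell-1}\le\frac{8C_0t\Phi}{\Lambda N}.$$

By (8) and the choice of $\Lambda$,

$$\mathbb E_N[b^2(u'-u)]\le\frac\kappa4\,\mathbb E_N\log\frac{u'}u. \tag{9}$$

Both sides telescope, so (9) also holds for $u'=\text{Raise}(u)$.

### C.2 Analysis of Inflate

We have $u^j\ge u^0$ and $u^{j+1}-u^0=(u^{j+1}-\bar u^j)+(u^j-u^0)/2$. By (9) and induction,

$$\mathbb E_N[b^2(u^j-u^0)]\le\frac\kappa4\vartheta_j\quad\text{for every }b\text{ satisfying (W1)}. \tag{10}$$

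Taking $h=k_{x_i}$ in (W1) gives $b_i^2q_i^0\le C_0/N$. At the stopping time, $R_j\le\mathbb E_N[w^2q]$. Thus (10) and the stopping rule imply (I2) with $\delta^2=(C_0+1)/N$.

It remains to bound the number of rounds. By (8) and the bound on the number of updates, $\vartheta_j=O(\log^2N)$ for all $j$. The vector whose only non-zero entry is $b_i=\sqrt{N/\mathbf K_{ii}}$ satisfies (W1). For this vector, (10) gives $u_i^j/u_i^0\le1+N^2\vartheta_j$. Hence there is $L_0=O(\log N)$ such that $1+\log(u_i^j/u_i^0)\le L_0$ for all $i,j$.

Set

$$Y_j=\mathbb E_N\log(u^j/u^0)-\vartheta_j .$$

Since $x\le(1+x)(1-e^{-x})$ for $x\ge0$, we have $Y_j\le L_0R_j\le L_0$. Also $Y_1=0$. Since $-\log(1-x/2)\le x$ on $[0,1]$,

$$Y_{j+1}-Y_j=\frac{\vartheta_j}2-\mathbb E_N\log\frac{u^j}{\bar u^j}\ge\frac{\vartheta_j}2-R_j .$$

If the procedure does not stop at $j\ge1$, it follows that

$$Y_{j+1}\ge Y_j+R_j+\frac1{2N}\ge\Big(1+\frac1{L_0}\Big)Y_j+\frac1{2N}.$$

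As $Y_j\le L_0$, there are $O(\log^2N)$ rounds.

In total, $\tilde\nu$ is computed $O(\log^4N)$ times. Given the past, each ratio $\tilde\nu_i/\nu_i$ is an average of $C(\xi+\log N)$ independent $\chi_1^2$ variables. A union bound shows that all these ratios lie in $[1/2,2]$ with probability at least $1-e^{-\xi}$. Each Gaussian vector costs $\ell/2$ products with $\mathbf K$, and each search for $t$ costs $O(N\log N)$ operations. ∎

## D A Given Kernel, Proof of Theorem 3

Let $\delta_0^2$ be the expression in square brackets in the theorem, and set $g=Kv$.

**Lemma 8.** *With probability at least $1-3e^{-\xi}$, there is a $C\delta_0$-witness for $g$, whatever the adversary does.*

*Proof.* Let

$$E=\{x:\ v(x)>0,\ \ k(x,x)\le Np(x),\ \ |g(x)-v(x)|\le v(x)/2\}.$$

Where the second condition fails, $p=\min\{p,k(x,x)/N\}$. Where the third fails, $p\le4(g-v)^2$. Hence $P(E^c)\le4\delta_0^2$.

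The vectors $z_i=1_E(X_i)k_{X_i}/v(X_i)$ are i.i.d. with mean $K(v1_E)$, and

$$\mathbb E\langle z,h\rangle^2\le\|h\|_{\mathcal H}^2,\qquad\mathbb E\|z\|_{\mathcal H}^2=\int_Ek(x,x)d\mu\le N\delta_0^2,\qquad\|\mathbb Ez-g\|_{\mathcal H}\le2\delta_0 .$$

**Step 1: truncated moments.** Let $T=1/\delta_0$, and let $\psi$ be the projection of $\mathbb R$ onto $[-T,T]$. For $j=1,2$ put

$$Z_j=\sup_{\|h\|_{\mathcal H}\le1}\big|\mathbb E_N\psi(\langle z,h\rangle)^j-\mathbb E\psi(\langle z,h\rangle)^j\big| .$$

The functions $\psi$ and $\psi^2$ vanish at zero and have Lipschitz constants $1$ and $2T$. For independent random signs $\epsilon_i$, we have $\mathbb E\|\frac1N\sum_i\epsilon_iz_i\|_{\mathcal H}\le\delta_0$. Symmetrisation and the contraction principle give $\mathbb EZ_1\le4\delta_0$ and $\mathbb EZ_2\le8$.

Apply Talagrand's inequality with $(\sigma,U)=(1,T)$ and $(T,T^2)$, and use $\xi/N\le\delta_0^2$. With probability at least $1-2e^{-\xi}$, we get $Z_1\le81\delta_0$ and $Z_2\le89$. By rescaling,

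$$\mathbb E_N\min\{\langle z,h\rangle^2,T^2\}\le100\,(1+\|h\|_{\mathcal H}^2)\quad\text{for all }h\in\mathcal H. \tag{11}$$

**Step 2: weights that work in all directions.** Let $\rho$ be a PSD operator of trace 1 on a finite dimensional subspace containing the $z_i$. Average (11) over $h\sim\mathcal N(0,\rho)$. A standard Gaussian exceeds 1 in absolute value with probability more than $1/4$, so

$$\mathbb E_N\min\{\langle z,\rho z\rangle,T^2\}\le800=C_0 .$$

Let $\Pi=\{\pi\in[0,1]^N:\mathbb E_N[1-\pi]\le C_0\delta_0^2\}$. By the last display, the indicator $\pi$ of $\{i:\langle z_i,\rho z_i\rangle\le T^2\}$ belongs to $\Pi$ and satisfies $\mathbb E_N[\pi\langle z,\rho z\rangle]\le C_0$. This expression is bilinear in $(\pi,\rho)$. By the minimax theorem, a single $\pi\in\Pi$ satisfies the bound for all $\rho$.

Set $\pi_i=0$ at the corrupted indices. Then $\mathbb E_N[1-\pi]\le(C_0+1)\delta_0^2$. Define $b_i=\pi_i1_E(X_i)/v(X_i)$, so that $b_ik_{x_i}=\pi_iz_i$. Since $\pi^2\le\pi$, (W1) holds.

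**Step 3: the remaining conditions.** Let $\|h\|_{\mathcal H}\le1$ and $t=\langle z,h\rangle$. Using $|t-\psi(t)|\le t^2/T$, we obtain

$$|\mathbb E_N[\pi t]-\mathbb Et|\le\frac{\mathbb E_N[\pi t^2]}T+T\,\mathbb E_N[1-\pi]+Z_1+\frac{\mathbb Et^2}T\le C\delta_0 .$$

This gives (W2).

Finally, let $r_i'=1_E(X_i)g(X_i)/v(X_i)-1$. Then $|r_i'|\le1$ and $\mathbb Er'^2\le\|g-v\|_{L_2}^2+P(E^c)\le5\delta_0^2$. By Bernstein's inequality, $\|r'\|_N\le C\delta_0$ with probability at least $1-e^{-\xi}$. Since $bg-1=\pi r'-(1-\pi)$, (W3) follows. ∎

*Proof of Theorem 3.* Let $n=\lceil(16/\lambda)\log N\rceil$, and run each call of Inflate with confidence parameter $\xi+\log n$. With probability at least $1-4e^{-\xi}$, the witness exists and all calls succeed. Lemma 1 then applies at every step, with $\delta=C\delta_0$. Since $\|g\|_{\mathcal H}\le1$,

$$\|\hat f-g\|_{\mathcal H}\le(1-\lambda/8)^n+8\delta/\lambda\le C\delta_0 .$$

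By (2), $\|\hat f-v\|_{L_2}\le\|\hat f-g\|_{\mathcal H}+\|g-v\|_{L_2}\le C\delta_0$. The cost follows from Proposition 2. ∎

## E A Learned Kernel, Upper Bounds

### E.1 Proof of Theorem 4

We identify $f_\theta$ with $\theta$. Let $g$ be a best $s$-term approximation of $v$, so that $\|g\|_2\le1$. Put

$$s'=s+\lceil256s/\lambda^2\rceil,\qquad\bar s=3s',\qquad L=\xi+2\log(2M).$$

For a PSD matrix $Q\in\mathbb R^{M\times M}$ define

$$[Q]=\operatorname{tr}Q+\bar s^{-1}\sum_{j,l}|Q_{jl}| .$$

Then $[hh^\top]\le2\|h\|_2^2$ for every $\bar s$-sparse $h$. For a set of indices $J$, let $\mathcal H_J$ be the span of $\{\phi_j\}_{j\in J}$, with the $L_2$ norm. In this RKHS, $k_x$ has coefficient vector $\phi(x)_J$.

**The witness.** Let $T^2=N/(\bar s^2L)$ and

$$E=\{v>0,\ \ \bar\phi\le Tv,\ \ |g-v|\le v/2\}.$$

Then $P(E^c)\le B^2/T^2+4\varepsilon_s^2$. The vectors $z_i=1_E(X_i)\phi(X_i)/v(X_i)$ have entries bounded by $T$, and $\mathbb Ezz^\top\preceq I$.

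Apply Bernstein's inequality to the entries of $z$ with $(\sigma,U)=(1,T)$, and to those of $zz^\top$ with $(\sigma,U)=(T,T^2)$. With probability at least $1-e^{-\xi}$, entrywise,

$$|\mathbb E_Nz-\mathbb Ez|\le4\sqrt{L/N},\qquad|\mathbb E_Nzz^\top-\mathbb Ezz^\top|\le4/\bar s .$$

In particular, $\mathbb E_N[z^\top Qz]\le4[Q]$ for all PSD $Q$.

Let $b_i=1_E(X_i)/v(X_i)$ at uncorrupted indices, and $b_i=0$ otherwise. Then

$$\mathbb E_N[b^2\phi^\top Q\phi]\le4[Q]. \tag{12}$$

Fix any $J$ with $|J|\le\bar s$ that contains the support of $g$. By (12), condition (W1) holds in $\mathcal H_J$.

The vector $(\mathbb Ez)_J$ is the projection of $v1_E$ onto $\mathcal H_J$. Bounding the contribution of the corrupted indices by Cauchy–Schwarz, we get

$$\|\mathbb E_N[b\phi_J]-g\|_2\le\sqrt{8\eta}+4\sqrt{\bar sL/N}+P(E^c)^{1/2}+\varepsilon_s .$$

Condition (W3) follows as in Step 3 of Lemma 8, with $\pi$ the indicator of the uncorrupted indices. This uses one more event of probability at least $1-e^{-\xi}$. Since $B\ge1$, the vector $b$ is a $\delta$-witness for $g$ in all these spaces $\mathcal H_J$ at once, with

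$$\delta^2=C(\varepsilon_s^2+B^2s^2L/N+\eta).$$

**The inflation.** Given $f$, put $q(Q)=\bar\phi^2/N^2+\phi^\top Q\phi$ and $H=\bar sN^2$. Choose $Q\succeq0$ that maximises the concave function

$$\Psi(Q)=\mathbb E_N\log\big(f_+^2+q(Q)\big)-\frac8\kappa[Q]$$

to within $1/(2H^2)$, and set $q=q(Q)$.

For every PSD $Q'$, we have $\phi^\top Q'\phi\le H[Q']\,\bar\phi^2/N^2$. It follows that $\Psi(Q')<\Psi(0)$ when $[Q']\ge H$, and that $\Psi$ has a polynomially bounded Lipschitz constant. Hence $Q$ can be found in polynomial time, for instance by projected subgradient ascent.

Compare $Q$ with $Q+H^{-2}Q'$, where $[Q']\le1$. The inequality $\log(1+x)\ge x-x^2/2$ gives

$$\mathbb E_N[w^2\phi^\top Q'\phi]\le8/\kappa+1\le\Lambda/2 .$$

Thus (I1) holds in every $\mathcal H_J$ with $|J|\le\bar s$.

Now compare $Q$ with $Q/2$. The inequality $-\log(1-x/2)\le x$ on $[0,1]$ gives

$$\frac4\kappa[Q]\le\mathbb E_N[w^2q]+\frac1{2H^2}.$$

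Also, $b^2\bar\phi^2/N^2\le T^2/N^2\le1/N$. By (12), $\mathbb E_N[b^2q]\le\kappa\,\mathbb E_N[w^2q]+2/N$, which implies (I2).

**The iteration.** Start at $\theta=0$. At each step, inflate $f_\theta$ as above and form

$$y=(1-\lambda)\theta+\lambda\,\mathbb E_N[w\phi].$$

Let $A$ index the $s'$ entries of $y$ that are largest in absolute value, or all entries if $s'\ge M$. Set $\theta'=y_A$.

Let $S$ be the support of $g$, and put $J=A\cup S\cup\operatorname{supp}\theta$. Then $|J|\le\bar s$, and $y_J$ is the result of the step (3) in $\mathcal H_J$. By Lemma 1,

$$\|y_J-g\|_2\le(1-\lambda/8)\|\theta-g\|_2+\delta .$$

We have $\theta'-g=(y-g)_{A\cup S}-y_{S\setminus A}$. If $S\setminus A$ is non-empty, then $|A\setminus S|\ge s'-s$, and every entry of $y_{A\setminus S}$ dominates every entry of $y_{S\setminus A}$ in absolute value. Therefore

$$\|y_{S\setminus A}\|_2\le\sqrt{\frac s{s'-s}}\,\|y_{A\setminus S}\|_2\le\frac\lambda{16}\|y_J-g\|_2 .$$

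It follows that $\|\theta'-g\|_2\le(1-\lambda/16)\|\theta-g\|_2+2\delta$. After $\lceil(16/\lambda)\log N\rceil$ steps, $\|\theta-g\|_2\le C\delta$. Adding $\|g-v\|_{L_2}=\varepsilon_s$ completes the proof. ∎

### E.2 Proof of Proposition 7

Here $v=f_{\theta^*}$ with $\theta^*$ being $s$-sparse, and $\theta^*$ is almost surely feasible. The objective is coercive and tends to infinity at the boundary of the feasible set, so $\hat\theta$ exists. Write $\hat f=f_{\hat\theta}$ and $e=\hat\theta-\theta^*$.

Take $T^2=N/L$, $E=\{v>0,\ \bar\phi\le Tv\}$ and $b=1_E/v$. Then $P(E^c)\le B^2/T^2$ and $\|\mathbb E[b\phi]-\theta^*\|_2\le B/T$. By Bernstein's inequality, with probability at least $1-2e^{-\xi}$,

$$\|\mathbb E_N[b\phi]-\mathbb E[b\phi]\|_\infty\le\tau,\qquad\mathbb E_N1_{E^c}\le CB^2L/N .$$

Optimality gives $\hat\theta+\tau\sigma=\mathbb E_N[\phi/\hat f]$ for some subgradient $\sigma$ of $\|\cdot\|_1$ at $\hat\theta$. At each data point, $(1/\hat f-b)(\hat f-v)\le1_{E^c}$. Taking the inner product with $e$, we obtain

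$$\|e\|_2^2\le\mathbb E_N1_{E^c}+\frac BT\|e\|_2+\tau\big(\|e\|_1-\langle\sigma,e\rangle\big).$$

Coordinates outside the support of $\theta^*$ contribute zero to the last bracket, so the bracket is at most $2\sqrt s\,\|e\|_2$. Solving the quadratic inequality gives the claim. ∎

## F The Lower Bound, Proof of Theorem 6

Suppose that such an algorithm exists. We build a test contradicting Assumption 5 with $c=\gamma/12$. In the planted case, condition on the location of the block. Let $u\in\{0,1\}^n$ indicate its rows, and let $S$ be its set of columns. In the null case, set $u=0$.

**Step 1: Gaussian entries.** Let $\zeta=1/\log n$, and let $g_0,g_\zeta$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(\zeta,1)$. Replace each entry $+1$ by an independent draw from $g_\zeta$. Replace each entry $-1$ by a draw from the density proportional to $(2g_0-g_\zeta)_+$, obtained by rejection sampling from $g_0$.

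The function $2g_0-g_\zeta$ is negative only to the right of $(\log2)/\zeta$, so its negative part has mass $n^{-\omega(1)}$. Hence, up to total variation $o(1)$, the resulting matrix is

$$Y=\zeta u1_S^\top+Z,$$

where $Z$ has independent standard Gaussian entries.

**Step 2: mixing the rows.** Let $\varrho=n^{-2c}$ and $\alpha=\varrho/n_0$. Draw $R\in\mathbb R^{n\times n}$ with i.i.d. entries $\text{Bernoulli}(\alpha)-\alpha$. Set $W=\sqrt{n\alpha}\,\log n$. Since $n\alpha=n^{1/2-c+o(1)}$, the matrix Bernstein inequality gives

$$\Pr(\|R\|>W)\le2n\exp\Big(-\frac{W^2}{2n\alpha+2W/3}\Big)=o(1).$$

When $\|R\|\le W$, draw a fresh Gaussian matrix $Z'$ and form

$$Y'=RY/W+(I-RR^\top/W^2)^{1/2}Z'.$$

Given $R$, this equals $(\zeta/W)(Ru)1_S^\top$ plus a standard Gaussian matrix. In the planted case, the entries of $Ru$ are i.i.d. copies of $J-\varrho$, where $J\sim\text{Binomial}(n_0,\alpha)$.

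Take the signs of the entries of $Y'$. Up to total variation $o(1)$, the rows are now $N=n$ i.i.d. samples from a density $p$ on the cube. In the null case $p=1$. In the planted case $p$ is a mixture of product densities indexed by $J$.

**Step 3: the planted density has a nearly sparse root.** Let $p_0$ be the component $J=0$. Since $\Pr(J\ne0)\le\varrho$,

$$\|\sqrt p-\sqrt{p_0}\|_{L_2}^2\le\|p-p_0\|_{L_1}\le2\varrho .$$

Under $p_0$, the coordinates outside $S$ are uniform. Those in $S$ have mean $-\sin2\beta$, where $0<\beta<\pi/4$ and $\beta\asymp\zeta\varrho/W$. Thus

$$\sqrt{p_0(x)}=\prod_{j\in S}(\cos\beta-x_j\sin\beta).$$

Put

$$f_0(x)=1-\sin\beta\sum_{j\in S}x_j,\qquad\tau^2=d_0\sin^2\beta=n^{-c+o(1)} .$$

The squared Fourier coefficients of $\sqrt{p_0}$ of degree at least two sum to $\Pr(\text{Binomial}(d_0,\sin^2\beta)\ge2)\le\tau^4$. Also, $1-\cos^{d_0}\beta\le\tau^2$. Hence $\|\sqrt{p_0}-f_0\|_{L_2}\le C\tau^2$. With $s=d_0+1$, we conclude that

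$$\varepsilon_s^2\le\|\sqrt p-f_0\|_{L_2}^2\le C(\varrho+\tau^4)\le n^{-2c+o(1)} .$$

Moreover,

$$s^{2-\gamma}/N\le n^{4c-\gamma/2+o(1)}=n^{-2c+o(1)} .$$

**Step 4: the test.** Run the algorithm on these samples with this value of $s$. With probability at least $9/10-o(1)$, its output is within $n^{-c+o(1)}$ in $L_2$ of $1$ in the null case, and of $f_0$ in the planted case.

Define $D(f)=\|\min\{|f-1|,1\}\|_{L_2}$, which is 1-Lipschitz on $L_2$. Since $\min\{t^2,1\}\ge t^2-t^4$, we have $D(f_0)^2\ge\tau^2-3\tau^4$. Therefore

$$D(\hat f)^2\le n^{-2c+o(1)}\ \text{ in the null case},\qquad D(\hat f)^2\ge n^{-c-o(1)}\ \text{ in the planted case}.$$

Evaluating $\hat f$ at $n$ fresh uniform points estimates $D(\hat f)^2$ to within $n^{-1/3}$, with probability $1-o(1)$. Compare the estimate with $n^{-3c/2}$. This test runs in polynomial time, and its error probabilities sum to at most $1/5+o(1)$. This contradicts Assumption 5. ∎
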